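# Stability of the Tetrad Representation Theorem in Linear Models with Random Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tetrad representation theorem and its extension, the trek separation theorem, identify the covariance minors that a graph forces to vanish exactly. We prove a version for minors that vanish approximately, with bounds that do not depend on the size or shape of the graph. We assume that the graph is acyclic, that the parameters are independent, log-concave and not sharply concentrated, and that, with error variances of order one, the mean squared coefficients in each equation add up to at most a constant $r<1$. If the minors of order $k+1$ between two sets of variables are below a small $\varepsilon$ with non-negligible probability, then $k$ choke points block all treks between the sets, except for treks whose total weight per pair of variables is at most $\exp(-c\log^{1/(k+1)}(1/\varepsilon))$. The weight of a trek is the product of its mean squared coefficients, and the rate is optimal apart from $c$. When the coefficients have mean zero, we prove a converse. In that case we also show that, for a fixed number of measured variables and a fixed finite list of scale-free integer polynomial constraints, the model is with high probability strongly faithful to a graph of bounded size that nearly reproduces the measured covariances.

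## 1 Introduction

A linear structural equation model on a directed acyclic graph assigns to each node $v$ a variable

$$X_v=\sum_{u\to v}b_{uv}X_u+E_v, \tag{1}$$

where the errors $E_v$ are uncorrelated and have variances $\omega_v>0$. Usually only some of the variables are measured. The graph may force their covariances $\sigma_{ij}$ to satisfy polynomial equations. The oldest example is the vanishing tetrad difference of Spearman (1904),

$$\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}=0.$$

Spirtes, Glymour, and Scheines (1993) showed that a graph entails this equation exactly when the treks between $\{1,2\}$ and $\{3,4\}$ have a choke point. Shafer, Kogan, and Spirtes (1993) extended the result to sets of any size. Sullivant, Talaska, and Draisma (2010) extended it to any rank: the minors of order $k+1$ between two sets vanish identically exactly when $k$ choke points together block every trek between them. Spirtes (2013) weakened the assumptions of linearity and acyclicity. These theorems underlie procedures that search for latent variables, such as those of Silva et al. (2006) and Huang et al. (2022). The reasoning has three steps.

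1. Find the constraints that the measured covariances satisfy.
2. Conclude that the graph entails them, because any other constraint has probability zero when the parameters are drawn from a continuous distribution.
3. Use a representation theorem to conclude that the graph has choke points.

Data can show only that a constraint holds approximately, and Step 2 says nothing about that event. For a single graph one can appeal to continuity. But the graph is unknown and may have any number of latent nodes. Thomson (1916) showed that many weak common causes, or "bonds", can make tetrad differences nearly vanish with no general factor and no tuning of parameters; see Bartholomew, Deary, and Lawn (2009). Robins and Wasserman (1999) argued that when potential common causes are numerous, exact constraints are not to be expected at all.

A common response is to assume *strong faithfulness*, meaning that constraints not entailed by the graph fail by a fixed margin (Zhang and Spirtes 2003). Uhler et al. (2013) showed that this assumption can fail with high probability. They and Lin et al. (2014) estimated the probability of nearly vanishing partial correlations, with results that depend on the graph. We know of no earlier representation theorem for approximate constraints that is uniform over graphs.

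This leaves a mathematical question. What does a nearly satisfied constraint imply about a graph whose size is unknown?

We retain the premise of Step 2, that the parameters are random. We take them to be independent and log-concave, each with a standard deviation comparable to its size. We measure the variables in units that make the error variances of order one, and we assume that the mean squared coefficients in each equation add up to at most $r<1$. The number of nodes, their degrees, and the lengths of paths are unrestricted, and edges may be arbitrarily weak. Under these assumptions we obtain the following answers.

* If the minors of order $k+1$ nearly vanish with non-negligible probability, then $k$ choke points block all treks except a family of small total weight (Theorem 4.1). Thus a multitude of very weak treks, as in Thomson's model, is the only alternative to choke points. We find the optimal rate, which for $k\ge1$ is slower than every power of $\varepsilon$ (Theorem 4.2).
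* If the coefficients have mean zero, Thomson's alternative disappears. The minors nearly vanish if and only if $k$ choke points carry all but a small amount of the covariance (Theorem 4.3).
* In the mean-zero case, fix the number of measured variables and a finite list of constraints, such as tetrads, partial correlations, and the pentads of Kelley (1928). With high probability the model is strongly faithful to a graph of bounded size that nearly reproduces the measured covariances. The nodes of this graph are actual variables, and its edges stand for actual directed paths (Theorem 4.5).

Section 2 proves a weighted form of Menger's theorem. Section 3 proves that a polynomial in the covariances is unlikely to be small, with an exponent that does not deteriorate as paths get longer. Section 4 combines the two.

## 2 Treks and Approximate Choke Points in a Directed Acyclic Graph

This section involves no probability. We work with a finite directed acyclic graph whose nodes are ordered so that parents precede their children. A directed path may consist of a single node. We fix an integer $k\ge0$ and two non-empty sets of nodes $I$ and $J$, which may overlap.

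A *trek between $I$ and $J$* is a pair $\pi=(P,Q)$ of directed paths with the same first node, called the *source*. The *$I$ side* $P$ ends in $I$, and the *$J$ side* $Q$ ends in $J$. The trek is *simple* if the sides meet only at the source. Its *size* $|\pi|$ is the number of nodes on $P$ plus the number on $Q$.

A *system* is a set $S$ of $k+1$ treks whose $I$ sides are pairwise disjoint and whose $J$ sides are pairwise disjoint. We write $|S|$ for the sum of their sizes.

A *choke set* is a pair $C=(C_I,C_J)$ of sets of nodes, and its size is $|C_I|+|C_J|$. It *blocks* $(P,Q)$ if $P$ meets $C_I$ or $Q$ meets $C_J$. A choke point in the sense of Shafer, Kogan, and Spirtes is a choke set of size one that blocks every trek.

Now give each edge $u\to v$ a weight $t_{uv}>0$, and suppose that for some $0<r<1$,

$$\sum_{u\to v}t_{uv}\le r\qquad\text{for every node }v. \tag{2}$$

The weight $t(P)$ of a path is the product of its edge weights. We set $t(\pi)=t(P)t(Q)$ and $t(S)=\prod_{\pi\in S}t(\pi)$. The next lemma follows from (2) by induction on $\ell$.

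**Lemma 2.1** *The directed paths with $\ell$ edges that end at a given node have total weight at most $r^\ell$. Hence all the directed paths ending there have total weight at most $1/(1-r)$.*

We define the *leak* of a choke set by

$$\lambda(C)=\frac1{|I||J|}\sum\{t(\pi)\mid \pi\text{ is a trek between $I$ and $J$ not blocked by }C\},$$

and we write $\lambda_k$ for the least leak of a choke set of size at most $k$. For $0<c\le1$ we set

$$W(c)=\frac1{(|I||J|)^{k+1}}\sum_S c^{|S|}\,t(S),$$

where the sum is over all systems. Menger's theorem implies that $W(c)>0$ whenever $\lambda_k>0$. We need a lower bound. No single system can supply one, since every trek may have negligible weight.

Following Sullivant, Talaska, and Draisma (2010), we turn treks into paths in an acyclic network. It has a start $s$, an end $z$, and two *inner nodes* $v'$ and $v''$ for each node $v$ of the graph. Its arcs are:

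* $v'\to u'$ and $u''\to v''$, each of weight $t_{uv}$, for each edge $u\to v$;
* $v'\to v''$, of weight $1$, for each node $v$;
* $s\to i'$, of weight $1/|I|$, for $i\in I$, and $j''\to z$, of weight $1/|J|$, for $j\in J$.

A *route* is a directed path from $s$ to $z$. Routes correspond to treks. The route for $\pi$ has $|\pi|$ inner nodes, and the product of its arc weights is $\bar t(\pi)=t(\pi)/(|I||J|)$. Choke sets become sets of inner nodes, and systems become sets of $k+1$ routes with no inner node in common between any two.

A *flow of value $m$* assigns a non-negative integer $x_e$ to each arc, so that $m$ units leave $s$ and inflow equals outflow at each inner node. We write $d_v(x)$ for the outflow at $v$, and $\bar t(x)$ for the product of the arc weights with multiplicities $x_e$.

**Lemma 2.2** *If $x$ is a flow of value $m$, then the number of sequences of $m$ routes that together use each arc $e$ exactly $x_e$ times is*

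$$n(x)=\prod_v d_v(x)!\Big/\prod_e x_e!.$$

**Proof** Go through the nodes of the network in an order that respects the arcs. At each $v\neq z$, distribute the $d_v(x)$ labelled routes that have reached $v$ among the outgoing arcs. The number of ways to do this is a multinomial coefficient, and $n(x)$ is the product of these coefficients. □

The proof of the next theorem uses a tree of replacement paths, a device familiar from fault-tolerant routing (see Chechik et al. 2017). It then rearranges the paths while preserving their edges, as Shafer, Kogan, and Spirtes do for a pair of treks.

**Theorem 2.3** *There is a constant $K$, depending only on $k$, $r$, and $c$, such that if $0<\delta\le1/2$ and $\lambda_k\ge\delta$, then*

$$W(c)\ge\exp\big(-K\log^{k+1}(1/\delta)\big).$$

**Proof** By Lemma 2.1, the total weight $Z$ of all routes is at most $(1-r)^{-2}$. The routes with more than $L$ inner nodes have total weight at most $\sum_{\ell\ge L-1}(\ell+1)r^\ell$. Choose an integer $L\ge2$, at most a constant times $\log(1/\delta)$, that makes this sum at most $\delta/2$. Call a route *short* if it has at most $L$ inner nodes. For any set of at most $k$ inner nodes, the short routes avoiding it have total weight at least $\delta/2$.

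Consider the words of length at most $k$ in the alphabet $\{1,\dots,L\}$, including the empty word. Their number $m$ satisfies $k+1\le m\le2L^k$. Call a family $(\pi_a)$ of short routes indexed by these words *good* if, for each word $a=a_1\dots a_h$ and each $0\le g<h$, the route $\pi_a$ avoids the $a_{g+1}$-th inner node of $\pi_{a_1\dots a_g}$, whenever that node exists.

If we choose the routes in order of the length of their words, each must avoid at most $k$ nodes determined by earlier choices. Therefore

$$\sum_{\text{good families}}\ \prod_a\bar t(\pi_a)\ge(\delta/2)^m. \tag{3}$$

Suppose a set $C$ of inner nodes meets every route of a good family. It contains the $a_1$-th inner node of the route with the empty word, for some $a_1$. It then contains the $a_2$-th inner node of $\pi_{a_1}$, for some $a_2$, and so on. This gives $k+1$ nodes of $C$, which are distinct because the family is good. By Menger's theorem, the union of the routes therefore contains a system.

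Let $x$ be the flow that counts how often a good family uses each arc. For each such $x$, choose a system $S$ among its arcs. Subtracting one unit along each route of $S$ leaves a flow $y$ of value $m-k-1$, and $\bar t(x)=\bar t(S)\bar t(y)$. The outflows of $x$ at the inner nodes add up to at most $mL$. So $|S|\le mL$, and Lemma 2.2 gives

$$\frac{n(x)}{n(y)}\le m^{k+1}\prod_{v\text{ an inner node of }S}d_v(x)\le m^{k+1}e^{mL}.$$

The pair $(S,y)$ determines $x$. Also, by Lemma 2.2, the sum of $n(y)\bar t(y)$ over all flows of value $m-k-1$ is $Z^{m-k-1}$. Summing over the flows $x$ that come from good families, we obtain from (3)

$$(\delta/2)^m\le\sum_x n(x)\bar t(x)\le m^{k+1}(e/c)^{mL}\,W(c)\,Z^{m-k-1}.$$

Take logarithms and use the bounds on $m$, $L$, and $Z$. □

The following graphs show that the power $k+1$ cannot be lowered.

**Lemma 2.4** *For every integer $L\ge2$ there is a weighted graph satisfying (2), with $|I|=|J|=k+1$ and with no edges into $I$, such that*

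$$\lambda_k\ge\frac1{(k+1)^2}\Big(\frac r{k+1}\Big)^{(k+1)L}\qquad\text{and}\qquad\sum_S t(S)\le r^{L^{k+1}}.$$

**Proof** The nodes are the pairs $(j,x)$, where $0\le j\le k$ and the *position* $x$ is a multiple of $L^j$ in $[0,L^{k+1}]$. Draw an edge from $(j,x)$ to every node at position $x+L^j$. Each node has at most $k+1$ parents, and we give each edge weight $r/(k+1)$. Let $I$ and $J$ consist of the nodes at positions $0$ and $L^{k+1}$.

Identify a node $(j,x)$ outside $J$ with the interval $[x,x+L^j]$. A trek between $I$ and $J$ is a directed path from $I$ to $J$. It amounts to a partition of $[0,L^{k+1}]$ into such intervals, followed by a node of $J$.

Suppose at most $k$ nodes are forbidden. Start from the partition into $L$ intervals of length $L^k$. Whenever the partition contains a forbidden interval, divide that interval into $L$ equal parts. We never meet a forbidden interval of length one, since it would be the last of $k+1$ nested forbidden intervals. After at most $k$ divisions we have a permitted partition with at most $(k+1)L$ parts. Some node of $J$ is also permitted. This proves the first inequality.

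Each unit interval lies in exactly $k+1$ of our intervals, and every trek uses one of them. A system therefore uses every node. If there are $h$ nodes at a position $x\ge1$, they have $h$ parents in all, and the system matches the nodes with these parents. The possible matchings have total weight $h!\,(r/(k+1))^h\le r$. Multiplying over the positions proves the second inequality. □

## 3 Random Linear Covariance Structures

We first treat the $b_{uv}$ and $\omega_v$ in (1) as symbols. The *symbols of $v$* are $\omega_v$ and the $b_{uv}$ on the edges into $v$. Write $b^P$ for the product of the edge symbols on a path $P$. The *monomial* of a trek $(P,Q)$ with source $v$ is $\omega_vb^Pb^Q$, and the monomial of a system is the product of those of its treks. Solving (1) shows that $\sigma_{ij}$ is the sum of the monomials of the treks between $i$ and $j$. We write $\Sigma_{IJ}$ for the matrix $(\sigma_{ij})_{i\in I,j\in J}$.

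We need the cancellation-free expansion of Draisma, Sullivant, and Talaska (2013).

**Theorem 3.1** *If $|I|=|J|=k+1$, then $\det\Sigma_{IJ}$ is a signed sum of the monomials of the systems between $I$ and $J$, with one term for each system. Systems with the same monomial have the same sign.*

For a monomial $\mu$, let $\mathrm{in}_v(\mu)$ be its degree in the symbols of $v$, with $\omega_v$ counted twice. Let $\mathrm{out}_v(\mu)$ be its degree in the symbols on the edges out of $v$. Set $|\mu|=\sum_v\mathrm{in}_v(\mu)$. Let $t(\mu)$ be the result of replacing each $b_{uv}$ by $t_{uv}$ and each $\omega_v$ by $1$. For the monomial of a trek or system, these agree with the size and weight of Section 2.

We call a polynomial *balanced* if, for each node $v$, the difference $\mathrm{in}_v-\mathrm{out}_v$ is the same for all its monomials. (Shafer, Kogan, and Spirtes use a similar count of arrows to locate sources.) For a trek, this difference is the number of endpoints equal to $v$. So every covariance and every covariance minor is balanced.

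We now make the symbols random. We write $\mathbb P$, $\mathbb E$, and $\mathbb V$ for probability, expectation, and variance over the symbols. We reserve Var and Cov for the variables $X_v$ with the symbols held fixed.

Fix $0<r<1$ and $0<\kappa\le1$. A *random structure* is a model (1) that satisfies the following conditions, with $t_{uv}=\mathbb E\,b_{uv}^2$.

1. The symbols are independent and have log-concave densities.
2. $\mathbb V b_{uv}\ge\kappa\,t_{uv}$ for each edge, and $\mathbb V\omega_v\ge\kappa$ and $\mathbb E\,\omega_v\le1$ for each node.
3. The weights $t_{uv}$ satisfy (2).

It is *centered* if every $b_{uv}$ has mean zero.

Normal, uniform, and exponential densities are log-concave. Condition 2 rules out a distribution that is already concentrated on finely tuned values. In a centered structure whose variables have expected variance one, Condition 3 says that the parents of a variable account for at most the fraction $r$ of that variance.

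We use three facts about log-concave distributions. The first two can be found in Lovász and Vempala (2007), and the third is due to Carbery and Wright (2001). Here $A\ge3$ is an absolute constant.

* **(F1)** The density of a real log-concave variable $\theta$ is at most $(\mathbb V\theta)^{-1/2}$.
* **(F2)** Such a variable satisfies $\mathbb E\,\theta^4\le A(\mathbb E|\theta|)^4$.
* **(F3)** A non-zero polynomial $g$ of degree at most $d$ in any number of independent log-concave variables satisfies $\mathbb P\big(|g|\le\varepsilon(\mathbb E g^2)^{1/2}\big)\le Ad\,\varepsilon^{1/d}$.

We cannot usefully apply (F3) to a whole tetrad difference, because its degree in the symbols grows with the graph. We will apply it to one equation at a time. Barvinok (1999) estimates random determinants row by row in a similar way.

Fix an integer $d\ge1$ and set $\alpha=1/(4d)$. For a random variable $Y\ge0$, define

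$$M(Y)=(\mathbb E\,Y^{-\alpha})^{-1/\alpha},$$

with $M(Y)=0$ if the expectation is infinite. Then $M(aY)=aM(Y)$ for $a\ge0$. Minkowski's inequality for negative exponents and Markov's inequality give

$$M(Y+Y')\ge M(Y)+M(Y'),\qquad \mathbb P(Y\le y)\le\big(y/M(Y)\big)^\alpha. \tag{4}$$

The use of orthogonal polynomials in the next lemma follows Glazer and Mikulincer (2022).

**Lemma 3.2** *There is a constant $0<c<1$, depending only on $d$ and $\kappa$, with the following property. Let $g=\sum_\nu a_\nu\nu$ be a polynomial in the symbols of one node of a random structure. If all its monomials have the same size $h$, where $1\le h\le d$, then*

$$M(g^2)\ge c^h\sum_\nu a_\nu^2\,t(\nu).$$

**Proof** We may assume $g\ne0$. Let $\theta$ be a symbol, and let $p$ be a monic polynomial of degree $j$, where $1\le j\le d$. If $|p(\theta)|\le x^j$, then $\theta$ is within $x$ of a root of $p$. By (F1), this has probability at most $1/2$ when $x=(\mathbb V\theta)^{1/2}/(4d)$. Hence

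$$\mathbb E\,p(\theta)^2\ge\big(\mathbb V\theta/(32d^2)\big)^j.$$

For a monomial $\nu$, let $p_\nu$ be the product, over the symbols, of their monic orthogonal polynomials of the degrees that occur in $\nu$. By independence the $p_\nu$ are orthogonal. Each $\nu$ equals $p_\nu$ plus a combination of the $p_{\nu'}$ for proper divisors $\nu'$ of $\nu$. The monomials of $g$ have equal size, so none properly divides another. The coefficient of $p_\nu$ in $g$ is therefore $a_\nu$, whatever the means of the symbols may be. By Condition 2,

$$\mathbb E g^2\ge\sum_\nu a_\nu^2\,\mathbb E p_\nu^2\ge\Big(\frac\kappa{32d^2}\Big)^h\sum_\nu a_\nu^2\,t(\nu).$$

By (F3), the variable $(g^2/\mathbb E g^2)^{-\alpha}$ exceeds $y$ with probability at most $Ad\,y^{-2}$. Its mean is thus at most $1+Ad$, which says that $M(g^2)\ge(1+Ad)^{-4d}\,\mathbb E g^2$. Since $h\ge1$, we may take $c=(1+Ad)^{-4d}\kappa/(32d^2)$. □

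**Theorem 3.3** *Let $f=\sum_\mu a_\mu\mu$ be a balanced polynomial in the symbols of a random structure. Suppose $\mathrm{in}_v(\mu)\le d$ for every node $v$ and every monomial $\mu$ of $f$. Then, with $c$ as in Lemma 3.2,*

$$M(f^2)\ge\sum_\mu a_\mu^2\,c^{|\mu|}\,t(\mu).$$

**Proof** If $f$ is constant, the two sides are equal. Otherwise we use induction on the last node $v$ whose symbols occur in $f$.

The symbols on edges out of $v$ belong to later nodes, so $\mathrm{out}_v$ is zero for all monomials of $f$. Since $f$ is balanced, $\mathrm{in}_v$ has the same value $h$ for all of them, and $1\le h\le d$. We can thus write $f=\sum_\nu f_\nu\nu$, where the $\nu$ are monomials of size $h$ in the symbols of $v$, and the $f_\nu$ involve only earlier nodes. Each $f_\nu$ satisfies the hypotheses of the theorem.

Hold the symbols of the earlier nodes fixed. Lemma 3.2 gives

$$\mathbb E\big[(f^2)^{-\alpha}\mid\text{earlier symbols}\big]\le\Big(c^h\sum_\nu t(\nu)f_\nu^2\Big)^{-\alpha}.$$

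Taking expectations and using (4), we find

$$M(f^2)\ge M\Big(c^h\sum_\nu t(\nu)f_\nu^2\Big)\ge\sum_\nu c^{|\nu|}\,t(\nu)\,M(f_\nu^2).$$

The inductive hypothesis for the $f_\nu$ completes the proof. □

We next relate the leak of a choke set $C$ to the covariance that bypasses it. Let $N(C)$ be the $I\times J$ matrix whose $(i,j)$ entry is the sum of the monomials of the unblocked treks between $i$ and $j$. We write $\|\cdot\|$ for the root mean square of the entries of a matrix.

**Theorem 3.4** *The rank of $\Sigma_{IJ}-N(C)$ is at most the size of $C$. Moreover, there are constants $K$ and $\gamma>0$, depending only on $r$, such that in every centered random structure,*

$$\mathbb E\min\big(1,\|N(C)\|^2\big)\le K\lambda(C)^\gamma.$$

**Proof** Let the variables $Y_v$ solve (1) with the equations for the nodes of $C_I$ replaced by $Y_v=0$. Define $Y'_v$ in the same way from $C_J$. Set $N_{uv}=\mathrm{Cov}(Y_u,Y'_v)$ for all nodes $u$ and $v$. Then $N(C)=(N_{ij})_{i\in I,j\in J}$, and

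$$\sigma_{ij}-N_{ij}=\mathrm{Cov}(X_i-Y_i,X_j)+\mathrm{Cov}(Y_i,X_j-Y'_j).$$

Splitting each path at its last node in $C_I$ shows that $X_i-Y_i$ is a linear combination of the $X_v$ with $v\in C_I$. The same holds for $X_j-Y'_j$ and $C_J$. This proves the statement about rank.

For the second statement, we first bound a moment of $V_v=\mathrm{Var}\,Y_v$. We have $V_v\le\omega_v+R$, where $R=\mathrm{Var}\sum_ub_{uv}Y_u$. Given the symbols of the nodes before $v$, the mean of $R$ is $T=\sum_ut_{uv}V_u$. By (F2), the conditional mean of $R^2$ is

$$\sum_u\mathbb E b_{uv}^4\,V_u^2+\sum_{u\ne w}t_{uv}t_{wv}\big(V_uV_w+2\,\mathrm{Cov}(Y_u,Y_w)^2\big)\le AT^2.$$

By Hölder's inequality, the conditional mean of $R^q$ is at most $A^{q-1}T^q$ for $1\le q\le2$. Hence

$$(\mathbb E V_v^q)^{1/q}\le A^{1/4}+A^{1-1/q}\,r\max_{u\to v}(\mathbb E V_u^q)^{1/q}.$$

Fix $1<q\le2$ with $A^{1-1/q}r<1$. Then $\mathbb E V_v^q$ is bounded by a constant depending only on $r$. The same argument applies to $Y'_v$, and so $\mathbb E|N_{vv}|^q$ is also bounded by such a constant.

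Now suppose $w$ precedes $v$ and $v\notin C_I$. Then $N_{vw}=\sum_ub_{uv}N_{uw}$, and therefore

$$\mathbb E\big[N_{vw}^2\mid\text{symbols of nodes before }v\big]=\sum_{u\to v}t_{uv}N_{uw}^2. \tag{5}$$

A corresponding identity holds for $N_{wv}$ when $v\notin C_J$.

The function $\phi(x)=\min(1,x)$ is concave and subadditive on $[0,\infty)$. Start from the sum $\|N(C)\|^2$ and treat the nodes from last to first. Throughout, discard terms $N_{uw}^2$ with $u\in C_I$ or $w\in C_J$, since they are zero. At node $v$, set aside the term $\ell_vN_{vv}^2$ of the current sum, and replace the other terms involving $v$ by their conditional expectations (5). Subadditivity and Jensen's inequality, applied at each node, give

$$\mathbb E\,\phi\big(\|N(C)\|^2\big)\le\sum_v\mathbb E\,\phi(\ell_vN_{vv}^2)\le\sum_v\ell_v^{q/2}\,\mathbb E|N_{vv}|^q. \tag{6}$$

Each use of (5) extends one of a pair of paths backward by an edge. The path extended is always the one with the later first node, so no pair is produced twice. Thus the constant $|I||J|\ell_v$ is at most the total weight of the unblocked treks with source $v$. In particular, $\ell_v\le\lambda(C)$.

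We also have $\ell_v\le x_vy_v$, where $|I|x_v$ and $|J|y_v$ are the total weights of the directed paths from $v$ to $I$ and to $J$. By Lemma 2.1 and the Cauchy–Schwarz inequality, $\sum_v\ell_v^{1/2}\le1/(1-r)$. So $\sum_v\ell_v^{q/2}\le\lambda(C)^{(q-1)/2}/(1-r)$, and (6) gives the result. □

We record one more consequence of centering. Distinct directed paths with the same endpoints have orthogonal edge products. So for any family $\mathcal P$ of directed paths ending at one node,

$$\mathbb E\,\mathrm{Var}\sum_{P\in\mathcal P}b^PE_{\mathrm{first}(P)}\le\sum_{P\in\mathcal P}t(P), \tag{7}$$

where $\mathrm{first}(P)$ is the first node of $P$. In particular, $\mathbb E\,\sigma_{vv}\le1/(1-r)$.

## 4 Application to Statistical Inference

Suppose $I$ and $J$ each have at least $k+1$ nodes. Let $\Delta$ be the root mean square of the minors of order $k+1$ of $\Sigma_{IJ}$. When $k=1$, these minors are the tetrad differences between $I$ and $J$. The next theorem is the stable form of the representation theorem.

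**Theorem 4.1** *There are positive constants $K$, $c'$, and $\varepsilon_0$, depending only on $k$, $r$, and $\kappa$, such that the following statements hold in every random structure.*

1. *If $0<\delta\le1/2$ and $\lambda_k\ge\delta$, then for every $\varepsilon>0$,*
$$\mathbb P(\Delta\le\varepsilon)\le\varepsilon^{1/4}\exp\big(K\log^{k+1}(1/\delta)\big).$$
2. *If $0<\varepsilon\le\varepsilon_0$ and $\mathbb P(\Delta\le\varepsilon)\ge\varepsilon^{1/8}$, then some choke set $C$ of size at most $k$ satisfies*
$$\lambda(C)<\exp\big(-c'\log^{1/(k+1)}(1/\varepsilon)\big).$$

**Proof** A system uses each node at most once on each side, so its monomial has $\mathrm{in}_v\le2$ for all $v$. By Theorem 3.1, we may apply Theorem 3.3 to each minor with $d=2$ and $\alpha=1/8$. The coefficient of a monomial in a minor is, up to sign, the number of systems for that minor with that monomial. Its square is at least that number.

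There are at most $(|I||J|)^{k+1}$ minors, so (4) gives $M(\Delta^2)\ge W(c)$, and then $\mathbb P(\Delta\le\varepsilon)\le\varepsilon^{1/4}W(c)^{-1/8}$. Statement 1 now follows from Theorem 2.3.

For Statement 2, define $\delta$ by $16K\log^{k+1}(1/\delta)=\log(1/\varepsilon)$. We have $\delta\le1/2$ when $\varepsilon$ is small enough. If $\lambda_k\ge\delta$, Statement 1 gives $\mathbb P(\Delta\le\varepsilon)\le\varepsilon^{3/16}<\varepsilon^{1/8}$. □

Because the constants do not depend on the graph, Statement 1 can be averaged over any prior distribution on random structures with the given $r$ and $\kappa$. It then bounds the probability that the minors are small although every choke set of size at most $k$ has leak at least $\delta$. This is the approximate counterpart of Steps 2 and 3 of the introduction.

The rate in Statement 2 is optimal apart from the constant $c'$.

**Theorem 4.2** *For all $k$, $r$, and $\kappa$, there are a constant $K$, a sequence of centered random structures, and numbers $\varepsilon\to0$ along the sequence, such that $\mathbb P(\Delta\le\varepsilon)\to1$ and*

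$$\lambda_k\ge\exp\big(-K\log^{1/(k+1)}(1/\varepsilon)\big).$$

**Proof** Use the graphs of Lemma 2.4. Let the coefficients be normal with mean zero and variance $r/(k+1)$, and let the error variances be exponential with mean one. Every system has $I$ as its set of sources and uses each edge at most once, and distinct systems have distinct sets of edges. Their monomials are therefore orthogonal, and

$$\mathbb E\Delta^2=2^{k+1}\sum_St(S)\le2^{k+1}r^{L^{k+1}}.$$

Take $\varepsilon=r^{L^{k+1}/4}$ and let $L\to\infty$. Markov's inequality and the lower bound of Lemma 2.4 give the two conclusions. □

For centered structures we obtain a necessary and sufficient condition.

**Theorem 4.3** *Fix $k$, $r$, and $\kappa$. For any sequence of centered random structures, in which the graphs and the sets $I$ and $J$ may grow arbitrarily, the following statements are equivalent.*

1. *$\Delta\to0$ in probability.*
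2. *There are numbers $\varepsilon\to0$ such that $\mathbb P(\Delta\le\varepsilon)$ stays bounded away from zero.*
3. *$\lambda_k\to0$.*
4. *There are choke sets $C$ of size at most $k$ such that $\|N(C)\|\to0$ in probability.*

**Proof** Statement 1 implies Statement 2 if we let $\varepsilon$ decrease slowly enough. Statement 2 implies Statement 3 by Theorem 4.1, and Statement 3 implies Statement 4 by Theorem 3.4.

Assume Statement 4. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Sigma_{IJ}/\sqrt{|I||J|}$. Since $\Sigma_{IJ}-N(C)$ has rank at most $k$, the Eckart–Young theorem gives $\sum_{a>k}s_a^2\le\|N(C)\|^2$. By the Cauchy–Binet formula, $\Delta^2$ is at most $(k+1)^{2k+2}$ times the elementary symmetric function of degree $k+1$ in the $s_a^2$. Each term of that function includes an index greater than $k$. Hence

$$\Delta\le(k+1)^{k+1}\,\|N(C)\|\,\|\Sigma_{IJ}\|^k.$$

Finally, $\sigma_{ij}^2\le\sigma_{ii}\sigma_{jj}$ and (7) give $\mathbb E\|\Sigma_{IJ}\|\le1/(1-r)$. Statement 1 follows. □

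A version of Thomson's model shows why centering is needed here. Let four measured variables have the same $n$ exogenous parents. Let the coefficients be uniform on $[0,n^{-1/2}]$, and let the error variances be exponential with mean one. This is a random structure with $r=1/3$ and $\kappa=1/4$. As $n\to\infty$, all covariances between distinct measured variables tend to $1/4$. The tetrad differences tend to zero, but Statement 4 fails for $k=1$. The conclusion of Theorem 4.1 holds, since the empty choke set has leak $1/(9n)$.

Theorem 4.1 shows that this feature of Thomson's model is unavoidable. The weight of a simple trek is the mean square of its edge product. So when the minors nearly vanish with non-negligible probability, the edge products of the unblocked simple treks have a small expected sum of squares per pair of variables. They can add up to an appreciable amount only if there are very many of them.

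We turn finally to constraints other than rank constraints. Let $O$ be a set of $n$ measured nodes, with covariance matrix $\Sigma$. By a *constraint* we mean a polynomial $F$ with integer coefficients in the entries of $\Sigma$, such that each index occurs equally often in every term. Its vanishing does not depend on the units of measurement. Minors, the numerators of partial correlations, and pentads are constraints. A graph *entails* $F$ if $F$ is the zero polynomial in the symbols of that graph.

An *outline* of a graph $G$ is a graph $H$ on a subset of its nodes, containing $O$, with the following property: for each edge $u\to v$ of $H$, there is a directed path from $u$ to $v$ in $G$ whose inner nodes lie outside $H$. An outline is acyclic. A model with graph $H$ is a model of the form (1), with uncorrelated errors.

The choice of thresholds in the next two proofs is in the manner of the strong regularity lemma of Alon et al. (2000).

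**Lemma 4.4** *Fix $r$, $\kappa$, $n$, an integer $D\ge1$, and $0<\delta<1$. There is a constant $K$ such that every centered random structure with $n$ measured nodes has an outline $H$, with at most $K$ nodes, for which the following statements hold.*

1. *With probability at least $1-\delta$, some model with graph $H$ reproduces every entry of $\Sigma$ to within $\delta$.*
2. *If $F$ is a constraint of degree at most $D$ that $H$ does not entail, then $\mathbb P(|F(\Sigma)|\le\varepsilon)\le K\varepsilon^{1/(4D)}$ for all $\varepsilon>0$.*

**Proof** Let $g(u,v)$ be the total weight of the directed paths from $u$ to $v$. Call $m_v=\sum_{i\in O}g(v,i)$ the *mass* of $v$. Measured nodes have mass at least $1$, and by Lemma 2.1 the masses add up to at most $n/(1-r)$.

Choose $\eta>0$ so that $2\sqrt{2\eta}/(1-r)\le\delta^2/(4n^2)$. Choose numbers $1=\theta_0>\theta_1>\cdots$, each sufficiently small in terms of its predecessor and the fixed quantities. Two requirements on them appear below, and neither involves the graph. For some $j\le n/((1-r)\eta)$, the nodes with mass in $[\theta_{j+1},\theta_j)$ have total mass at most $\eta$. Write $\theta=\theta_j$ and $\theta'=\theta_{j+1}$. Since $j$ is bounded, it is enough to obtain constants that depend on $j$.

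Call a node *heavy* if its mass is at least $\theta$, *light* if its mass is less than $\theta'$, and *intermediate* otherwise. There are at most $h=n/((1-r)\theta)$ heavy nodes. Since $g(w,v)m_v\le m_w$, we have

$$g(w,v)\le\theta'/\theta\qquad\text{when $w$ is light and $v$ is heavy.} \tag{8}$$

A *link* is a directed path between distinct heavy nodes whose inner nodes, if any, are all light. Let $T_{uv}$ be the total weight of the links from $u$ to $v$, and set $\tau=\eta/h^2$. The graph $H$ consists of the heavy nodes, with an edge $u\to v$ whenever $T_{uv}\ge\tau$.

We first prove Statement 1. For an edge $u\to v$ of $H$, let $\beta_{uv}$ be the sum of $b^P$ over the links from $u$ to $v$. For a heavy node $v$, let $U_v$ be the sum of $b^PE_{\mathrm{first}(P)}$ over the paths ending at $v$ whose other nodes are all light. This includes the term $E_v$. Define

$$Y_v=\sum_{u\to v\text{ in }H}\beta_{uv}Y_u+U_v.$$

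For $i\in O$, the difference $X_i-Y_i$ comes from the paths to $i$ that contain an intermediate node, or that contain a link whose ends are not joined in $H$. The total weight of these paths is at most

$$\frac1{1-r}\Big(\eta+h\tau\sum_vm_v\Big)\le\frac{2\eta}{1-r}.$$

By (7) and the Cauchy–Schwarz inequality, $\mathbb E|\sigma_{ii'}-\mathrm{Cov}(Y_i,Y_{i'})|\le2\sqrt{2\eta}/(1-r)$ for $i,i'\in O$. So with probability at least $1-\delta/2$, all these differences are at most $\delta/2$.

Write $Y_i=\sum_va_{iv}U_v$. Each $a_{iv}$ is a sum of edge products of distinct paths from $v$ to $i$, so $\mathbb E a_{iv}^2\le1/(1-r)$. Let $\sigma'_{ii'}$ be the covariances of the model with graph $H$, coefficients $\beta_{uv}$, and error variances $\mathrm{Var}\,U_v$. Then

$$\mathrm{Cov}(Y_i,Y_{i'})-\sigma'_{ii'}=\sum_{u\ne v}a_{iu}a_{i'v}\,\mathrm{Cov}(U_u,U_v). \tag{9}$$

Fix heavy nodes $u\ne v$. Keep only the light nodes together with $u$ and $v$, and delete the edges out of $u$ and $v$. The result is a centered random structure whose variables at $u$ and $v$ are $U_u$ and $U_v$. By (8), the leak of the empty choke set between $\{u\}$ and $\{v\}$ in this structure is at most

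$$\sum_{w\text{ light}}g(w,u)g(w,v)\le\frac{\theta'}{\theta(1-r)}.$$

By Theorem 3.4, $\mathrm{Cov}(U_u,U_v)$ tends to zero in probability as $\theta'\to0$, uniformly in the structure. Each sum (9) has at most $h^2$ terms. Our first requirement is that $\theta'$ be small enough that, with probability at least $1-\delta/2$, all these sums are at most $\delta/2$ in absolute value. Statement 1 follows.

Now we prove Statement 2. As a polynomial in the symbols of $H$, the constraint $F$ has a monomial $\mu$ with a non-zero integer coefficient. This monomial is a product of at most $D$ trek monomials. So the number $p$ of its edge factors, counted with multiplicity, is at most $2Dh$.

For each factor $b_{uv}$, independently choose a link $P$ from $u$ to $v$, with probability $t(P)/T_{uv}$. By Lemma 2.1, the expected number of edges on a chosen link is at most $\ell=1/((1-r)^2\tau)$. By (8), a chosen link passes through a given light node with probability at most $\theta'/(\theta(1-r)\tau)$. Two given choices thus share an inner node with probability at most $\ell\theta'/(\theta(1-r)\tau)$.

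Our second requirement is that $\theta'$ be small enough that, with probability at least $3/4$, no two choices share an inner node. With probability at least $1/2$, the choices then have disjoint interiors and at most $4p\ell$ edges in all. Call such a sequence of choices *clean*.

For a clean sequence, let $\mu^*$ be the monomial obtained from $\mu$ by replacing each edge factor with the edge product of its link. We claim that $\mu^*$ has a non-zero integer coefficient when $F$ is written in the symbols of the original graph.

To see this, set to zero the edge symbols off the chosen links and the error variances of the nodes that are not heavy. This does not change the coefficient of $\mu^*$. The matrix $\Sigma$ becomes that of $H$, with each $b_{uv}$ replaced by the sum of the edge products of the distinct chosen links from $u$ to $v$. Distinct chosen links share no edge. So $\mu^*$ can arise only from $\mu$, and its coefficient is that of $\mu$ times a product of multinomial coefficients.

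The values $t(\mu^*)$, summed over clean sequences, add up to at least $\tau^p/2$. Each $\mu^*$ comes from at most $p!$ clean sequences, and $|\mu^*|\le4p\ell+2D$. In the symbols of the original graph, $F$ is balanced, and its monomials have $\mathrm{in}_v\le2D$. Theorem 3.3, with $d=2D$, gives

$$M\big(F(\Sigma)^2\big)\ge\frac{\tau^p\,c^{4p\ell+2D}}{2\,p!}.$$

Since $p\le2Dh$, the right side has a positive lower bound that does not depend on the structure or on $F$. Statement 2 follows from (4). □

**Theorem 4.5** *Fix $r$, $\kappa$, $n$, a finite list $\mathcal F$ of constraints on $n$ variables, and $0<\delta<1$. There is a constant $K$ with the following property. Every centered random structure with $n$ measured nodes has an outline $H$ with at most $K$ nodes and a threshold $\varepsilon\in[1/K,1]$, both non-random, such that with probability at least $1-\delta$ all of the following statements hold.*

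1. *Some model with graph $H$ reproduces every entry of $\Sigma$ to within $\delta\varepsilon$.*
2. *$|F(\Sigma)|\le\delta\varepsilon$ for every $F\in\mathcal F$ that $H$ entails.*
3. *$|F(\Sigma)|>\varepsilon$ for every $F\in\mathcal F$ that $H$ does not entail.*

**Proof** Let $D\ge1$ bound the degrees in $\mathcal F$. By (7), with probability at least $1-\delta/4$, all entries of $\Sigma$ are at most $B=4n/((1-r)\delta)$ in absolute value. Let $\Lambda\ge1$ be a Lipschitz constant, in the maximum norm, for the members of $\mathcal F$ on matrices with entries bounded by $B+1$.

Set $\varepsilon_0=1$. Given $\varepsilon_{j-1}$, apply Lemma 4.4 with accuracy $\delta\varepsilon_{j-1}/(4\Lambda)$ to obtain a constant $K_j$ and an outline $H_j$. Choose $0<\varepsilon_j\le1$ so that $|\mathcal F|K_j\varepsilon_j^{1/(4D)}\le\delta/2$. The numbers $K_j$ and $\varepsilon_j$ do not depend on the structure. Let $\mathcal F_j$ consist of the members of $\mathcal F$ that $H_j$ entails.

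For $j\ge1$, each of the following events has probability at least $1-\delta/2$.

* Some model with graph $H_{j+1}$ reproduces $\Sigma$ to within $\delta\varepsilon_j$, and $|F(\Sigma)|\le\delta\varepsilon_j$ for all $F\in\mathcal F_{j+1}$.
* $|F(\Sigma)|>\varepsilon_j$ for all $F\in\mathcal F\setminus\mathcal F_j$.

They occur together with probability at least $1-\delta>0$, and hence $\mathcal F_{j+1}\subseteq\mathcal F_j$. So $\mathcal F_{j+1}=\mathcal F_j$ for some $j\le|\mathcal F|+1$. Take $H=H_{j+1}$ and $\varepsilon=\varepsilon_j$. □

The full graph in Theorem 4.5 may be complete, so that no non-trivial constraint holds exactly. Even then, with high probability, the listed constraints that hold at the threshold $\varepsilon$ are exactly those entailed by one outline of bounded size.

These results have several limitations. The constant in Theorem 4.5 is far too large for numerical use, and its threshold depends on the structure, although it is bounded below. The condition $r<1$ cannot be dropped from Theorem 4.1. Indeed, for two disjoint chains from $I$ to $J$ with standard normal coefficients, $\lambda_1=1/4$, while the tetrad difference tends to zero in probability as the chains lengthen. Finally, when the coefficients have non-zero means, Theorem 4.1 gives only a necessary condition. We have not determined which multitudes of weak treks make the minors nearly vanish in that case.
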